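\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}

\title{Stopping Before Exit: A Simpler Proof of the\\
Persistent-Sampling Bridge for Momentum SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under persistent sampling in one dimension, the mean exit time of momentum
SGD is within an explicit $O(h)$ distance of that of a switching process.
We give a simpler proof of this theorem of \citet{li2026}, including all
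its constants. Each update is determined before the sampler moves again,
so the last update before exit is a stopping time. One telescoping sum,
stopped there, gives both sides of the bracket. The upper bound then needs
no boundary estimate, and the lower bound needs only a deterministic one.
The backward problem is handled by a single contraction. The resulting
bracket is tighter, requires a smaller margin around the interval, and
holds without irreducibility of the sampler.
\end{abstract}

\section{Introduction}
An optimizer that reuses its minibatch follows one component gradient for
many updates before switching to another. Its natural continuum model is
a randomly switched ODE. The persistent-sampling bridge of
\citet[Theorem~1; explicit form in Appendix~C.3]{li2026} shows that this
model predicts the mean exit time of scalar heavy ball to first order in
the step size. Li's proof, the only one we know, evaluates the mean exit
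time of the model along an averaged iterate and follows it across the
boundary. Much of the work concerns that crossing and the solvability of
the backward problem. We ask how much of this work is necessary.

The averaged iterate, the test function and its one-step expansion are
taken from Li's argument and reproved here. The rest simplifies in three
ways:
\begin{itemize}
\item \textbf{Stopping.} We stop one update before the crossing. Nothing
has to be continued past exit, and a sampler jump on the exit update plays
no part (Appendix~\ref{app:sum}).
\item \textbf{Backward problem.} The first-jump operator is a contraction.
This gives existence, uniqueness and the identification with the mean exit
time together (Appendix~\ref{app:backward}).
\item \textbf{Constants.} The shorter argument proves a stronger bracket,
which implies Li's by elementary inequalities (Section~\ref{sec:bridge}
and Appendix~\ref{app:constants}).
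\end{itemize}

\section{Setting}\label{sec:setting}
Let $\I=(\ell,r)$ and write $\I_a=(\ell-a,r+a)$ for real $a$. Fix
$\rho>0$, $0\le\beta<1$ and a generator $Q$ on a finite set of sampler
states. Each state $s$ has a component gradient $g_s\in C^1(\bar\I_\rho)$.
We assume that the velocity $v_s=-g_s/(1-\beta)$ satisfies
$|v_s|\ge c_0>0$ on $\bar\I_\rho$, so its sign is constant there. Put
\[
V=\max_s\sup_{\bar\I_\rho}|v_s|,\qquad
L=\max_s\sup_{\bar\I_\rho}|v_s'|,\qquad
q_s=-Q_{ss},\qquad \bar q=\max_s q_s .
\]
For $h>0$ with $h\bar q\le1$, the sampler $(S_n)$ is a Markov chain with
transition matrix $\mathrm{Id}+hQ$. From a given state $(x_0,u_0,S_0)$
with $x_0\in\I$, heavy ball runs until its exit time $\tau$:
\[
u_{n+1}=\beta u_n-g_{S_n}(x_n),\qquad x_{n+1}=x_n+hu_{n+1},\qquad
\tau=\inf\{n\ge1:x_n\notin\I\}.
\]
Define the averaged iterate $z_n$ and the lag $\epsilon$ by
\[
z_n=x_n+\frac{h\beta u_n}{1-\beta},\qquad
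U=\max(|u_0|,V),\qquad \epsilon=\frac{h\beta U}{1-\beta}.
\]

The switching process solves $dY_t=v_{S(t)}(Y_t)\,dt$, where $S(t)$ jumps
in continuous time with generator $Q$. For a nonempty open interval
$J\subseteq\I_\rho$, let $\T^J_s(y)$ be its mean exit time from $J$ when
started at $(y,s)$. Let $e_s$ be the endpoint of $J$ toward which $v_s$
points. Proposition~\ref{prop:backward} shows that $\T^J$ is the unique
solution on $\bar J$ of the backward problem
\begin{equation}\label{eq:bvp}
v_s\T_s'+(Q\T)_s=-1,\qquad \T_s(e_s)=0,
\end{equation}
where $(Q\T)_s=\sum_{s'\ne s}Q_{ss'}(\T_{s'}-\T_s)$. For $k=0,1,2$, let
$M_k^J$ be any upper bound on $\max_s\sup_J|(\T_s^J)^{(k)}|$, and set
\[
K_J=\frac{V^2M_2^J}{2}+\frac{L\beta UM_1^J}{1-\beta}+2\bar qVM_1^J .
\]
An index $\pm$ stands for $J=\I_{\pm\epsilon}$.

\section{The last update before exit determines the bracket}
\label{sec:bridge}

\begin{theorem}[Mean-exit bracket]\label{thm:main}
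In the setting of Section~\ref{sec:setting}, the following bounds hold.
\begin{itemize}
\item[(a)] If $\epsilon\le\rho$ and $K_+h<1$, then
\[
h\E\tau\le h+\frac{\T^+_{S_0}(z_0)}{1-K_+h}.
\]
\item[(b)] For every open interval $J$ with $z_0\in J\subseteq\I$,
\[
h\E\tau\ge h+\frac{\T^J_{S_0}(z_0)-hVM_1^J}{1+K_Jh}.
\]
\end{itemize}
\end{theorem}

\emph{Proof idea.} Let $N$ be the last index before $(x_n,z_n)$ first
leaves $\I\times J$. The states $S_0,\dots,S_n$ determine
$(x_{n+1},z_{n+1})$, so $N$ is a stopping time. Up to $N$, the quantity
$\T^J_{S_n}(z_n)$ falls on average by $h$ per update, with error at most
$K_Jh^2$. For $J=\I_\epsilon$ we have $N=\tau-1$, and (a) follows because
the final value is nonnegative. For $J\subseteq\I$, the next step takes
$z$ out of $J$ in the direction of $v_{S_N}$. The final value is then at
most $hVM_1^J$, which gives (b).

\paragraph{Explicit constants.}
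Li's theorem is the following consequence.

\begin{corollary}[Persistent-sampling bridge; \citealp{li2026}]
\label{cor:bridge}
Suppose $\epsilon\le\rho$, $2\epsilon<r-\ell$ and $K_\pm h<1$. Put
\[
B_\pm=VM_1^\pm+\bar qM_0^\pm,\qquad
E_\pm=B_\pm+\frac{K_\pm\bigl(\T^\pm_{S_0}(z_0)+hB_\pm\bigr)}{1-K_\pm h}.
\]
Then $\tau$ is almost surely finite, and
\begin{equation}\label{eq:bracket}
\T^-_{S_0}(z_0)-hE_-\le h\E\tau\le\T^+_{S_0}(z_0)+hE_+,
\end{equation}
with the left side read as zero when $z_0\notin\I_{-\epsilon}$. When
$z_0\in\I_{-\epsilon}$,
\begin{equation}\label{eq:rate}
|h\E\tau-\T^\I_{S_0}(x_0)|\le C_Ah,\qquad
C_A=\max_\pm E_\pm+\frac{2\beta U\max(M_1^\I,M_1^+)}{1-\beta}.
\end{equation}
\end{corollary}

Li continues the solution of the linear system \eqref{eq:bvp} to
$\bar\I_\rho$ and takes suprema there. These suprema are admissible values
of $M_k^J$, so the corollary contains the original constants exactly. The
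original also assumes that $Q$ is irreducible and that
$\max(2\epsilon,\epsilon+hV)\le\rho$; here $\epsilon\le\rho$ suffices.
Part (b) of the theorem further allows $J=\I$, so the lower bound does not
require shrinking the interval.

The constants can be chosen independently of $h$ and $J$. With
$m=\max_s\sup\T_s^{\I_\rho}$ we have $0\le\T^J\le m$. Equation
\eqref{eq:bvp} and its derivative then allow $M_0=m$,
$M_1=(1+\bar qm)/c_0$ and $M_2=(L+2\bar q)M_1/c_0$.

\paragraph{Steps that are no longer needed.}
The original proof runs heavy ball beyond $\tau$, until $z$ leaves
$\I_\epsilon$, and checks that its estimates remain valid there. It
establishes integrability and then passes to the limit in a compensated
martingale. It bounds the continued backward solution at the overshoot,
and separately bounds the effect of a sampler jump on the exit update.
Stopping at $N$ removes both continuations and the jump estimate. It also
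makes the inequality that proves integrability the upper bound itself.
For the backward problem, one contraction replaces a geometric tail bound
based on irreducibility, two applications of Dynkin's formula and a
dimension count.

\paragraph{Two exact checks.}
Take $\beta=0$. For a single state with constant velocity, we may take
$K_\I=0$ and $VM_1^\I=1$. Writing $t=\T^\I(x_0)$,
Theorem~\ref{thm:main} reads $t\le h\tau\le t+h$. Neither side can be
improved, since $\tau=\lceil t/h\rceil$.

Next take $v_{\pm1}=\pm1$ on $(-1,1)$, flip rate $\lambda<1/h$, $x_0=0$
and $1/h$ an integer. Then $\T^\I_{\pm1}(y)=1+\lambda(1-y^2)\mp y$. The
error in \eqref{eq:expansion} below is exactly $\lambda h^2$, and the
value at $N$ is always $h+\lambda(2h-h^2)$. The telescoping sum becomes an
identity:
\[
h\E\tau=1+\lambda+\frac{\lambda(\lambda-1)}{1-\lambda h}\,h .
\]
At $\lambda=1/2$ and $\lambda=2$ the coefficient of $h$ tends to $-1/4$
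and $2$. These are the values found numerically by
\citet[Appendix~C.5]{li2026}.

\section{Related work}
\paragraph{Momentum and switching models.}
The closest work is \citet{li2026}, to which the bridge and the form of
$K_J$ are due. Both recursions in \eqref{eq:average} are the
moving-average form of heavy ball \citep[Proposition~1.6]{sebbouh2021}.
Switched gradient flows were studied as models of SGD by
\citet{latz2021}, and with momentum by \citet{jin2022}.

\paragraph{First-jump operators.}
Representing expectations of a piecewise-deterministic process by
iterating a first-jump operator is classical; see
\citet[Section~32]{davis1993} and \citet[Section~3.2]{brandejsky2011}. We
use this idea and prove the case we need. Nonvanishing velocities are what
make the operator a contraction here.

\paragraph{Drift and hitting times.}
Summing a one-step drift up to a truncated stopping time is the standard
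proof of the additive drift theorem \citep{he2001,koetzing2018}. Our second
check is the classical ruin problem for a correlated random walk, treated
by optional stopping in \citet{pozdnyakov2025}. Our contribution is the
choice of stopping time for the bridge, with the shorter proof and
stronger bounds that result.

\section{Conclusion}
The persistent-sampling bridge can be proved without leaving the interval
on which the backward problem is posed. One contraction, one Taylor
expansion and one telescoping sum give the theorem with its original
constants.

\paragraph{Limitations.}
As in the original, the setting is one-dimensional, with finitely many
sampler states and nonvanishing velocities. The upper bound still needs
$K_+h<1$, which is restrictive when exit is rare.

\appendix
\section{Proof of the bridge}
This appendix proves Theorem~\ref{thm:main} and
Corollary~\ref{cor:bridge}. It uses no result from the works cited above.

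\subsection{The reference process and a single update}
\label{app:backward}

\begin{proposition}[First-jump contraction]\label{prop:backward}
Problem \eqref{eq:bvp} has exactly one $C^1$ solution on $\bar J$. This
solution is $C^2$ and equals $\T^J$ on $J$. In particular,
\begin{equation}\label{eq:edge}
0\le\T^J_s(y)\le M_1^J|y-e_s|\qquad(y\in\bar J).
\end{equation}
\end{proposition}

\begin{proof}
Let $t_s(y,w)=\int_y^w d\xi/v_s(\xi)$ be the travel time in state $s$. For
$F=(F_s)$ continuous on $\bar J$, define
\[
(\A F)_s(y)=\int_y^{e_s}e^{-q_st_s(y,w)}
\Bigl(1+\sum_{s'\ne s}Q_{ss'}F_{s'}(w)\Bigr)\frac{dw}{v_s(w)} .
\]
This is the solution $G$ of the scalar equation
$v_sG'-q_sG=-1-\sum_{s'\ne s}Q_{ss'}F_{s'}$ with $G(e_s)=0$. Thus
\eqref{eq:bvp} is equivalent to $\T=\A\T$.

Let $\sigma$ be the exit time of $Y$ from $J$, and let
$\eta_k\uparrow\infty$ be the jump times of $S(t)$, set to infinity once
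the jumps cease. Since $\Pp_{y,s}(\eta_1>t)=e^{-q_st}$, for $y\in J$ the
integral equals
\[
(\A F)_s(y)=\E_{y,s}\bigl[\sigma\wedge\eta_1
+F_{S(\eta_1)}(Y_{\eta_1})\mathbf 1_{\{\eta_1<\sigma\}}\bigr].
\]
As $\Pp_{y,s}(\eta_1<\sigma)\le1-e^{-\bar q|J|/c_0}<1$, the map $\A$ is a
contraction in the supremum norm. Its unique fixed point is
$\lim_k\A^k0$. By the Markov property and monotone convergence,
$(\A^k0)_s(y)=\E_{y,s}(\sigma\wedge\eta_k)\to\T^J_s(y)$. Finally,
$\T_s'=-(1+(Q\T)_s)/v_s$ is $C^1$.
\end{proof}

Write $\F_n$ for the $\sigma$-field generated by $S_0,\dots,S_n$, and put
$\Phi_n=\T^J_{S_n}(z_n)$ whenever $z_n\in J$.

\begin{proposition}[One update]\label{prop:step}
For $n<\tau$,
\begin{equation}\label{eq:average}
z_{n+1}=z_n+hv_{S_n}(x_n),\qquad
x_{n+1}=\beta x_n+(1-\beta)z_{n+1},\qquad |z_n-x_n|\le\epsilon .
\end{equation}
The event $\{n<\tau,\ z_n\in J,\ z_{n+1}\in J\}$ belongs to $\F_n$, and
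on it
\begin{equation}\label{eq:drift}
\bigl|\E[\Phi_{n+1}\mid\F_n]-\Phi_n+h\bigr|\le K_Jh^2 .
\end{equation}
\end{proposition}

\begin{proof}
We have $u_{n+1}=\beta u_n+(1-\beta)v_{S_n}(x_n)$. By induction
$|u_n|\le U$, which is the bound in \eqref{eq:average}. Both identities
follow from $z_{n+1}=x_n+hu_{n+1}/(1-\beta)$, and they show that
$(x_{n+1},z_{n+1})$ is $\F_n$-measurable.

Abbreviate $(s,x,z,z')=(S_n,x_n,z_n,z_{n+1})$ and drop the index $J$. The
conditional expectation is $\T_s(z')+h(Q\T)_s(z')$. By \eqref{eq:bvp} at
$z$, the expression inside the absolute value in \eqref{eq:drift} equals
\begin{equation}\label{eq:expansion}
\begin{split}
&\bigl[\T_s(z')-\T_s(z)-(z'-z)\T_s'(z)\bigr]\\
&\qquad+h\bigl[v_s(x)-v_s(z)\bigr]\T_s'(z)
+h\bigl[(Q\T)_s(z')-(Q\T)_s(z)\bigr].
\end{split}
\end{equation}
Since $|z'-z|\le hV$, these three terms are bounded in absolute value by
$h^2V^2M_2/2$, $hL\epsilon M_1$ and $2h^2\bar qVM_1$. The bounds add up
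to $K_Jh^2$.
\end{proof}

\subsection{The sum stopped before exit}\label{app:sum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an open interval $J$ with $z_0\in J\subseteq\I_\rho$, let
\[
N=\inf\{n\ge0:(x_{n+1},z_{n+1})\notin\I\times J\}\le\tau-1 .
\]
Then $\{N>n\}\in\F_n$, and \eqref{eq:drift} holds on this event. Take
expectations in the finite sum
$\Phi_0-\Phi_{N\wedge k}=\sum_{n<k}(\Phi_n-\Phi_{n+1})\mathbf 1_{\{N>n\}}$
to obtain
\begin{equation}\label{eq:sum}
(1-K_Jh)\,h\E(N\wedge k)\le\Phi_0-\E\Phi_{N\wedge k}
\le(1+K_Jh)\,h\E(N\wedge k).
\end{equation}

\emph{Upper bound.} Take $J=\I_\epsilon$. By \eqref{eq:average},
$z_n\in J$ for all $n<\tau$, so $N=\tau-1$. Use $\Phi_{N\wedge k}\ge0$ in
the left inequality of \eqref{eq:sum} and let $k\to\infty$. This gives
$(1-K_+h)\,h\E(\tau-1)\le\Phi_0$, which is (a).

\emph{Lower bound.} Take $J\subseteq\I$. We may assume $\E\tau<\infty$, so
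that $N$ is almost surely finite. If $z_{N+1}$ were in $J$, the convex
combination $x_{N+1}=\beta x_N+(1-\beta)z_{N+1}$ would be in $\I$,
contrary to the definition of $N$. Hence the step $hv_{S_N}(x_N)$ takes
$z_N$ out of $J$. This step points toward $e_{S_N}$ and has length at most
$hV$, so \eqref{eq:edge} gives $\Phi_N\le hVM_1^J$. By bounded
convergence, the right inequality of \eqref{eq:sum} yields
\[
\Phi_0-hVM_1^J\le(1+K_Jh)\,h\E N\le(1+K_Jh)\,h\E(\tau-1),
\]
which is (b).
\end{proof}

\subsection{Recovering the original constants}\label{app:constants}

\begin{proof}[Proof of Corollary~\ref{cor:bridge}]
\emph{Bracket.} At $e_s$ we have $\T_s=0$ and therefore $(Q\T)_s\ge0$.
Equation \eqref{eq:bvp} then forces $|v_s\T_s'|\ge1$ there, so
$B_\pm\ge VM_1^\pm\ge1$. Write $t_\pm=\T^\pm_{S_0}(z_0)$. Part (a) gives
\[
h\E\tau\le\frac{t_++hB_+}{1-K_+h}=t_++hE_+<\infty .
\]
If $z_0\in\I_{-\epsilon}$, part (b) with $J=\I_{-\epsilon}$ gives
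\[
h\E\tau\ge\frac{t_-}{1+K_-h}-hB_-\ge t_--h(K_-t_-+B_-)\ge t_--hE_- .
\]
Otherwise the asserted lower bound is zero. This proves
\eqref{eq:bracket}.

\emph{Rate.} Let $J'\subseteq\I_\rho$ be an interval $J$ enlarged by
$\epsilon$ at both ends. Holding times have no atoms, so almost surely $Y$
leaves $J$ in some state $s$ at the endpoint $e_s$. By the strong Markov
property and \eqref{eq:edge} for $J'$, the mean time it then needs to
leave $J'$ is at most $\epsilon M_1^{J'}$. Applying this with $J=\I$ and
$J=\I_{-\epsilon}$ gives
\[
t_+\le\T^\I_{S_0}(z_0)+\epsilon M_1^+,\qquad
t_-\ge\T^\I_{S_0}(z_0)-\epsilon M_1^\I .
\]
Also $|\T^\I_{S_0}(z_0)-\T^\I_{S_0}(x_0)|\le\epsilon M_1^\I$. Substituting
these three bounds into \eqref{eq:bracket} proves \eqref{eq:rate}.
\end{proof}

\end{document}
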